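# Minimax Optimality of Stochastic Mirror Descent: A Short Proof via an Affine Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizan and Hassibi showed that stochastic mirror descent (SMD) with a small enough step size minimizes a worst-case ratio of error energy to uncertainty energy, for general potentials, losses and nonlinear models, and that the optimal ratio is 1. We derive both halves of this theorem from one observation: for any estimator, the denominator minus the numerator is an *affine* function of the unknown parameter. SMD makes this function a nonnegative constant, so its ratio is at most 1. No estimator does better, because along a suitable ray the affine function stays bounded above while the denominator tends to infinity. The lower bound needs no adversarial data. As a result, the theorem holds on each data set separately, against noncausal estimators, and without the assumption that the loss and its derivative vanish at zero.

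## 1 Introduction

Mirror descent (Nemirovski & Yudin, 1983; Beck & Teboulle, 2003) is usually analyzed through convergence rates or regret. Robust estimation offers a different description, in which the algorithm is the exact solution of a game against nature. Hassibi et al. (1996) gave such a description of stochastic gradient descent (SGD) for linear models with square loss, and Kivinen et al. (2006) extended it to the $p$-norm algorithms. The general result is the main theorem of Azizan & Hassibi (2019a, Theorem 6).

Their proof consists of two separate arguments. The upper bound rests on a conservation law, obtained by repeatedly expanding and regrouping Bregman divergences. This step can be shortened with the three-point identity of Chen & Teboulle (1993), and Azizan & Hassibi (2019b) indicate a completion-of-squares derivation of a related identity. For the lower bound, nature chooses each label to equal the estimator's current prediction. It then solves an equation for a parameter equidistant from the first and last estimates, using the injectivity of the mirror map and a separate case when the two estimates coincide. Later papers restate the theorem or the conservation law (Azizan & Hassibi, 2019b; Azizan et al., 2019), but we know of no other proof of the general lower bound.

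### 1.1 Our Contribution

We replace the two arguments by a single cancellation, from which each bound follows in a few lines. The proof uses no auxiliary lemma or Bregman identity, constructs no labels, solves no equation, and has no case distinction.

The main simplification is in the lower bound, which also becomes stronger: it holds for *every* label sequence and *every* sequence of estimates. The inequality in the upper bound is that of Azizan and Hassibi, and only its derivation is shorter.

Section 2 fixes notation and Section 3 illustrates the idea on SGD. Section 4 contains the theorem and its complete proof. Section 5 gives some implications, whose proofs are in the appendix and are not needed for the theorem.

## 2 Preliminaries

At step $i=1,\dots,T$ the estimator receives an input $x_i$ and a label
$$y_i=f_i(w)+v_i .$$
Here $f_i=f(x_i,\cdot)$ is differentiable, $w\in\mathbb R^m$ is unknown, and the noise $v_i$ is arbitrary. Given a differentiable loss $l\ge 0$, put $L_i(w)=l(y_i-f_i(w))$. An *estimator* starts from a prescribed $w_0$ and assigns estimates $w_1,\dots,w_T$ to each label sequence. It is *causal* if $w_i$ depends only on $y_1,\dots,y_i$.

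For a differentiable function $g$, convex or not, write
$$D_g(w,w')=g(w)-g(w')-\nabla g(w')^T(w-w').$$
This expression is linear in $g$ and vanishes when $w=w'$. If $g$ is convex, it is nonnegative and convex in $w$. If $g$ is strictly convex, it is positive for $w\ne w'$.

Fix a strictly convex differentiable potential $\psi:\mathbb R^m\to\mathbb R$ and a step size $\eta>0$. SMD is the causal estimator defined by
$$\nabla\psi(w_i)=\nabla\psi(w_{i-1})-\eta\nabla L_i(w_{i-1}). \tag{1}$$
As in the original theorem, statements about SMD presuppose that these iterates exist.

Once the labels are fixed, $w$ determines the noise, and $l(v_i)=L_i(w)$. The error energy and the uncertainty energy are then functions of $w$ alone:
$$N(w)=D_\psi(w,w_T)+\eta\sum_{i=1}^T D_{L_i}(w,w_{i-1}),\qquad M(w)=D_\psi(w,w_0)+\eta\sum_{i=1}^T L_i(w).$$
We have $M\geq0$, and $M(w)>0$ for $w\neq w_0$. Ratios are taken where the denominator is positive.

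## 3 Warm-up: SGD on Square Loss of Linear Models

Let $\psi(w)=\frac12\|w\|^2$, $f_i(w)=x_i^Tw$ and $l(z)=\frac12z^2$, and put $e_i=y_i-x_i^Tw_{i-1}$. For any estimator, step $i$ contributes
$$\tfrac12\|w-w_{i-1}\|^2-\tfrac12\|w-w_i\|^2+\tfrac\eta2(y_i-x_i^Tw)^2-\tfrac\eta2\big(x_i^T(w-w_{i-1})\big)^2$$
to $M-N$. The terms quadratic in $w$ cancel, leaving an affine function with slope $w_i-w_{i-1}-\eta e_ix_i$.

SGD is exactly the rule that makes this slope zero. The contribution is then a constant, and substituting $w=w_{i-1}$ shows that it equals $\frac\eta2(1-\eta\|x_i\|^2)e_i^2$. Hence $N\le M$ whenever $\eta\|x_i\|^2\le1$ for all $i$. Conversely, for any estimator $M$ grows quadratically while $M-N$ is affine, so $N/M\to1$ as $\|w\|\to\infty$.

The same cancellation occurs in general. We will no longer have quadratic growth, but growth along one ray is enough.

## 4 Main Result: Minimax Optimality of Stochastic Mirror Descent

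**Theorem 1.** *Let $f$, $l$, $\psi$ and $\eta$ be as in Section 2, and let $w_0$ and $T\ge1$ be arbitrary. For every label sequence the following hold.*

*(a) If $\psi-\eta L_i$ is convex for all $i$, then the SMD iterates satisfy $N(w)\le M(w)$ for all $w$.*

*(b) Every sequence $w_1,\dots,w_T$ satisfies $\sup_w N(w)/M(w)\ge1$.*

*Consequently, if $\psi-\eta L_i$ is convex for all $i$ and all labels available to nature, then*
$$\min_{\{w_i\}}\ \sup_{w,\{v_i\}}\ \frac{D_\psi(w,w_T)+\eta\sum_{i=1}^TD_{L_i}(w,w_{i-1})}{D_\psi(w,w_0)+\eta\sum_{i=1}^Tl(v_i)}=1, \tag{2}$$
*and SMD attains the minimum.*

**Proof.** For any sequence of estimates, telescoping gives $M-N=\sum_{i=1}^T\Delta_i$, where
$$\Delta_i(w)=D_\psi(w,w_{i-1})-D_\psi(w,w_i)+\eta L_i(w)-\eta D_{L_i}(w,w_{i-1}).$$
The terms $\psi(w)$ and $L_i(w)$ cancel, so
$$\boxed{\ \Delta_i\text{ is affine in }w,\text{ with slope }\ \nabla\psi(w_i)-\nabla\psi(w_{i-1})+\eta\nabla L_i(w_{i-1}).\ } \tag{3}$$

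(a) For SMD the slope is zero by (1). Therefore, for every $w$,
$$\Delta_i(w)=\Delta_i(w_i)=D_{\psi-\eta L_i}(w_i,w_{i-1})+\eta L_i(w_i)\ge0 . \tag{4}$$

(b) Choose a direction $u\ne0$ along which the affine function $M-N$ does not increase. By strict convexity of $\psi$, for $t\ge1$,
$$M(w_0+tu)\ \ge\ D_\psi(w_0+tu,w_0)\ \ge\ t\,D_\psi(w_0+u,w_0)\ \longrightarrow\ \infty\quad(t\to\infty).$$
Hence
$$\frac{N(w_0+tu)}{M(w_0+tu)}\ \ge\ 1-\frac{M(w_0)-N(w_0)}{M(w_0+tu)}\ \longrightarrow\ 1 .$$

By (a), the supremum in (2) is at most 1 for SMD. By (b), it is at least 1 for every estimator. ∎

**Remark.** Since (a) and (b) concern one label sequence at a time, nature may have all label sequences available, or any nonempty set of them, such as a single training set with repeated samples. The minimum may be taken over causal estimators or over all estimators.

Theorem 6 of Azizan & Hassibi (2019a) is therefore a special case. It assumes in addition that $l(0)=l'(0)=0$, and it writes the supremum as a maximum. Under that assumption SMD does attain the value 1. Indeed, on the labels $y_i=f_i(w_0)$ it never moves and $D_{L_i}(w,w_0)=L_i(w)$, so $N=M$ identically.

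We should point out where the ingredients come from.

- The constant in (4) is the remainder $E_i$ of Azizan & Hassibi (2019a, Lemma 4), so (4) reproves their conservation law.
- That two Bregman divergences of one potential differ by an affine function is standard. It underlies the three-point identity of Chen & Teboulle (1993), as well as the equation solved in the original lower bound.
- Convexity of $\psi-\eta L_i$ is the relative smoothness condition of Bauschke et al. (2017) and Lu et al. (2018), whose analyses use closely related one-step inequalities.
- Driving the ratio to 1 by making both energies large is a classical device for the quadratic problem (Hassibi et al., 1996), where it is combined with specially chosen noise.

What we add is the use of affinity for the *whole* gap $M-N$, losses included, and for an *arbitrary* estimator. This is what removes the adversary from the lower bound.

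## 5 Implications

### 5.1 Nonlinear Models

The step-size condition involves the labels through $L_i$, and for nonlinear models this dependence matters.

**Proposition 2.** *For the square loss, if $\psi-\eta L_i$ is convex for every $y_i\in\mathbb R$, then $f_i$ is affine.*

For a nonlinear model with square loss, the condition can thus hold only on a restricted set of labels, such as those in the training set. The labels $y_i=f_i(w_{i-1})$ used in the original lower bound need not belong to that set. Theorem 1 covers this situation, because its proof never changes the labels.

### 5.2 Uniqueness

The slope in (3) also explains why the solution is mirror descent.

**Proposition 3.** *Fix the labels. If $w_1,\dots,w_T$ satisfies $\sup_w N/M\le1$ at each of the horizons $1,\dots,T$, then it obeys the SMD recursion (1).*

### 5.3 Potentials with a Restricted Domain

Some potentials, such as the negative entropy, are defined only on a convex set $\Omega\subset\mathbb R^m$, which may not contain the ray used above. For these we combine (3) with the labels of Azizan & Hassibi (2019a). There is still no equation to solve and no case distinction.

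**Proposition 4.** *Let $\Omega$ be convex, let $\psi$ be strictly convex on $\Omega$ and differentiable in its interior, and let $w_0$ and all estimates lie in the interior. Suppose that $l(0)=l'(0)=0$. Then Theorem 1(a) holds on $\Omega$. Moreover, for every causal estimator there are labels and a point $w\in\Omega$ with $N(w)\ge M(w)>0$. Hence, if nature may choose any labels and $\psi-\eta L_i$ is always convex on $\Omega$, then (2) holds for $w\in\Omega$ and causal estimators, and SMD attains the minimum.*

## 6 Concluding Remarks

The proof applies unchanged to time-varying step sizes $\eta_i>0$. One replaces $\eta$ by $\eta_i$ in the $i$-th terms of $N$ and $M$, in (1), and in the convexity condition.

Nor does the proof use the additive form of the noise, beyond identifying $l(v_i)$ with $L_i(w)$. Parts (a) and (b) of Theorem 1 hold for arbitrary nonnegative differentiable functions $L_i$, including mini-batch and classification losses.

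## References

N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: Minimax optimality and implicit regularization. *ICLR*, 2019a. arXiv:1806.00952.

N. Azizan and B. Hassibi. A stochastic interpretation of stochastic mirror descent: Risk-sensitive optimality. arXiv:1904.01855, 2019b.

N. Azizan, S. Lale, and B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models: Convergence, implicit regularization, and generalization. arXiv:1906.03830, 2019.

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research*, 42(2):330–348, 2017.

A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3):167–175, 2003.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

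B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44(2):267–280, 1996.

J. Kivinen, M. K. Warmuth, and B. Hassibi. The $p$-norm generalization of the LMS algorithm for adaptive filtering. *IEEE Transactions on Signal Processing*, 54(5):1782–1793, 2006.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1):333–354, 2018.

A. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

# Supplementary Material

## A Proof of Proposition 2

Dropping a constant, the hypothesis says that $\psi-\frac\eta2f_i^2+\eta y_if_i$ is convex for every $y_i$. Divide by $\eta|y_i|$ and let $y_i\to\pm\infty$. Pointwise limits of convex functions are convex, so $f_i$ and $-f_i$ are both convex. Thus $f_i$ is affine. ∎

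## B Proof of Proposition 3

For each $k\le T$, the hypothesis says that the affine function $\sum_{i\le k}\Delta_i$ is nonnegative on $\mathbb R^m\setminus\{w_0\}$. Its slope is therefore zero. Subtracting consecutive sums shows that each $\Delta_k$ has slope zero, which by (3) is the recursion (1). ∎

## C Proof of Proposition 4

Statements (3) and (4) hold on $\Omega$ with the same proofs, which gives part (a).

Given a causal estimator, define the labels recursively by $y_i=f_i(w_{i-1})$. Then $L_i(w_{i-1})=0$ and $\nabla L_i(w_{i-1})=0$, so $D_{L_i}(w,w_{i-1})=L_i(w)$. Consequently
$$M(w_0)-N(w_0)=-D_\psi(w_0,w_T)\le0 .$$
Choose $u\ne0$ with $w_0\pm u\in\Omega$. Since $M-N$ is affine, it is nonpositive at one of these two points, and $M$ is positive at both. At that point $N/M\ge1$. Together with part (a), this gives (2). ∎
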